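\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,float}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newcommand{\prox}{\operatorname{Prox}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\R}{\mathbb R}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{Lipschitz-Free Accelerated Primal--Dual Algorithms for Poisson Imaging With Convex Priors, and Nearly Matching Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the minimisation of $f(x)+h(x)+g(Kx)$, where $h$ is a Poisson negative log-likelihood with an arbitrary nonnegative forward operator $A$, $f$ is convex on the nonnegative orthant, and $g$ is convex and Lipschitz. Let $Y$ be the photon count, $\Delta$ the objective residual of a positive feasible starting image $x_0$, and $\kappa\ge1$ the smallest factor for which $\kappa x_0$ dominates a solution. We give a linesearch-free primal--dual algorithm whose objective residual after $N$ products with $A$ and $A^\top$ is $\tO(\kappa(Y+\Delta)/N^2)$. It needs an upper bound on $\log\kappa$, but no strong convexity, and no global or local Lipschitz constant of $\nabla h$ enters the estimate. If $f$ is $\mu$-strongly convex, and we know $\mu$ and a number $\Gamma$ with $|\nabla h(x^*)|\le\Gamma\mu x_0$ componentwise at the solution, the residual is $\tO((\kappa+\Gamma)(Y+\Delta)/N^3)$. In both cases $K$ is handled by inner primal--dual steps; with suitable weights, their total number has the usual order. Finally, we show that no deterministic method accessing $A$ through products improves these bounds by more than logarithmic factors, for $32\le\kappa\le N$ and for $\kappa=\Gamma=1$ respectively. The upper bounds cover isotropic total variation. The lower bounds use a specially constructed prior.
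\end{abstract}

\section{Introduction}\label{sec:intro}

Let $A$ be a nonnegative matrix with $n$ columns, let $b\ge0$ be a background vector, and let $y_i>0$ be photon counts. We consider the problem
\begin{equation}\label{main}
\min_{x\in\R^n}\ F(x):=f(x)+h(x)+g(Kx),\qquad
h(x):=-\sum_i y_i\log t_i(x),\qquad t(x):=Ax+b .
\end{equation}
Here $f$ and $g$ are convex, $\dom f\subseteq\R^n_+$, and $K$ is a linear operator. The linear part of the Poisson likelihood, which also accounts for detectors with no counts, is placed in $f$. With $K=\nabla$ and $g=\lambda\|\cdot\|_{2,1}$, problem \eqref{main} is the Kullback--Leibler model with isotropic total variation (KL--TV). Such models arise in emission tomography, microscopy and astronomy; see \cite{SV82,Harmany,BBT,SoeV} and their references.

The curvature of $h$ is unbounded in dark regions of the image. Our question is how many products with $A$ and $A^\top$ are needed to solve \eqref{main}, when the answer may not depend on this curvature.

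\section{Notation and preliminaries}\label{sec:prelim}

The norm $\|\cdot\|$ is Euclidean, inequalities between vectors are componentwise, and $\mathbf 1$ is the vector of ones. We write $g^*$ for the conjugate of $g$ and $\iota_D$ for the indicator function of a set $D$. The letters $C$ and $c$, without subscripts, denote positive absolute constants in rate estimates, and $\tO$ hides logarithmic factors. For a differentiable convex function $\psi$, let
\[
D_\psi(u,v):=\psi(u)-\psi(v)-\langle\nabla\psi(v),u-v\rangle .
\]
We also put
\[
\kl(a,a'):=a\log(a/a')-a+a',\qquad \phi(u):=u-1-\log u ,
\]
so that $D_h(x,z)=\sum_iy_i\,\phi\bigl(t_i(x)/t_i(z)\bigr)$.

\begin{lemma}\label{lem:elem}
The function $\kl$ is jointly convex and positively homogeneous, and hence subadditive. For $a,a'\ge0$ and $s>0$,
\begin{equation}\label{eq:kl}
\kl(a+s,a'+s)\le\min\Bigl\{\frac{(a-a')^2}{s},\ a\log\Bigl(1+\frac as\Bigr)+a'\Bigr\}.
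\end{equation}
For $u>0$ and $0\le\gamma\le\frac12$,
\begin{equation}\label{eq:phi}
\phi(u)\ge\frac u2-1,\qquad \phi(u)\ge\gamma|u-1|-\gamma^2 .
\end{equation}
Finally, $\phi(u)\le\kl(u,1)/u_0$ whenever $0<u_0\le\min\{1,u\}$.
\end{lemma}

\begin{proof}
The first assertion is standard. The first bound in \eqref{eq:kl} follows from $\log u\le u-1$. For the second, note that if $a\ge a'$, then the left-hand side equals $\int_{a'}^a\log\frac{u+s}{a'+s}\,du\le a\log(1+a/s)$, while if $a<a'$ it is at most $a'-a$. Both bounds in \eqref{eq:phi} follow from
\[
\min_{u>0}\{\phi(u)-\gamma(u-1)\}=\gamma+\log(1-\gamma)\ge-\gamma^2\qquad(|\gamma|\le\tfrac12).
\]
For the last assertion, both functions vanish to first order at $1$, and their second derivatives satisfy $1/u^2\le1/(u_0u)$ on $[u_0,\infty)$.
\end{proof}

The next fact is an immediate consequence of first-order optimality.

\begin{lemma}\label{lem:three}
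Let $R$ be proper and $\mu$-strongly convex, $\mu\ge0$. Let $u$ minimise $\psi+R$, where $\psi$ is convex and differentiable near $u$. Then, for all $x$,
\[
(\psi+R)(x)\ge(\psi+R)(u)+D_\psi(x,u)+\tfrac\mu2\|x-u\|^2 .
\]
\end{lemma}

The following assumption is in force throughout.

\begin{assumption}\label{ass:main}
The function $f$ is proper, lower semicontinuous and $\mu$-strongly convex with $\mu\ge0$, and $\dom f\subseteq\R^n_+$. The function $g$ is convex and $M_g$-Lipschitz. A point $x_0\in\dom f$ is given such that all entries of $x_0$ and $t(x_0)$ are positive. Problem \eqref{main} has a solution $x^*$.
\end{assumption}

We write $F^*:=F(x^*)$. Our estimates are expressed through
\begin{equation}\label{eq:params}
Y:=\sum_iy_i,\qquad \Delta:=F(x_0)-F^*,\qquad \kappa:=\max\Bigl\{1,\max_j\frac{x^*_j}{x_{0,j}}\Bigr\}.
\end{equation}
For a flat starting image, $\kappa$ compares the peak of the solution with the starting intensity. It does not restrict how dark the solution may be. Lemma~\ref{lem:three} gives
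\begin{equation}\label{eq:growth}
F(x)-F^*\ge D_h(x,x^*)+\tfrac\mu2\|x-x^*\|^2 .
\end{equation}
By \eqref{eq:phi} we have $\max\{1,u\}\le2+2\phi(u)$. Taking $x=x_0$ in \eqref{eq:growth} therefore yields
\begin{equation}\label{eq:Z}
Z:=\sum_iy_i\max\Bigl\{1,\frac{t_i(x_0)}{t_i(x^*)}\Bigr\}\le2(Y+\Delta).
\end{equation}

\section{Background and motivation}\label{sec:background}

Our starting point is the work of Soe and Vetrivel \cite{SoeV}. For a finite-valued $h$ with locally Lipschitz gradient, they analyse linesearch-free golden ratio primal--dual algorithms with rate $\mathcal O(1/N)$, and with rate $\mathcal O(1/N^2)$ under strong convexity. They apply these methods to the KL--TV model, adding a Tikhonov term when acceleration is wanted. That application raises two issues. The Poisson likelihood is not finite-valued. Moreover, the estimates contain a Lipschitz constant $L$ of $\nabla h$ on a set containing the iterates and the solution.

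The second issue affects every method built on Lipschitz gradients, including truncation of the logarithm \cite{Harmany} and gradient sliding \cite{Lan,LanOuyang}. As an example, take $A=I$, $b=0$ and no prior. Let half of the pixels record $T\ge2$ photons and the others one photon, and start from the flat image of mean intensity. Then $x^*=y$, $\kappa\le2$ and $\Delta\le Y$. However, $L\ge1$, so the usual constant $L\|x_0-x^*\|^2$ is at least of order $TY$.

Several methods avoid $L$, with rate $\mathcal O(1/N)$ in the convex case. These include expectation maximisation (EM) without a prior \cite{SV82,CT}, the Bregman gradient method of \cite{BBT}, and methods that dualise the logarithm \cite{CP,He}. Dualisation gives $\mathcal O(1/N^2)$ under strong convexity \cite{CP}, and both orders are optimal for general bilinear saddle-point problems \cite{OuyangXu}. Accelerated Bregman methods \cite{HRX} often display the rate $1/N^2$ on Poisson problems, but their guarantee involves a gain factor that is determined during the run; see \cite{Scieur} for recent adaptive work in this direction. Relative smoothness alone does not permit acceleration \cite{Dragomir}. Table~\ref{tab} compares these results with ours.

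\begin{table}[htbp]
\centering\small
\caption{Rates in terms of the number $N$ of products with the forward operator.}\label{tab}
\begin{tabular}{llll}
\toprule
Method & Convex & Strongly convex & Constants involve\\
\midrule
Soe--Vetrivel \cite{SoeV} & $1/N$ & $1/N^2$ & local Lipschitz constant of $\nabla h$\\
Gradient sliding \cite{Lan,LanOuyang} & $1/N^2$ & linear & Lipschitz constant of $\nabla h$\\
EM, no prior \cite{CT} & $1/N$ & -- & $Y$ and an entropy distance\\
Bregman gradient \cite{BBT} & $1/N$ & -- & $Y$ and a Burg distance\\
Dualised likelihood \cite{CP,He} & $1/N$ & $1/N^2$ & $\|A\|$ and $\|y/t(x^*)\|$\\
\textbf{This work} (up to logarithms) & $1/N^2$ & $1/N^3$ & $Y+\Delta$, $\kappa$ (and $\Gamma$ if $\mu>0$)\\
\bottomrule
\end{tabular}
\end{table}

Our method adds a small separable correction to each linearisation of $h$. The accumulated corrections supply the curvature that a momentum step needs. The correction attached to a detector is expensive only if that detector is currently much darker than it is at the solution. In exactly that case the linearisation lies far below $h$ at $x^*$, and this slack pays for the correction.

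Several ingredients are borrowed. The outer iteration is the similar-triangles scheme \cite{AT}. Separable majorants that exploit the nonnegativity of $A$ go back to De Pierro \cite{DePierro}, and have been combined with momentum in \cite{Kim}. Adding a correction to a linear loss is an idea from online learning \cite{Steinhardt}. The inner loop is a weighted form of \cite{CP}, used in the manner of sliding methods \cite{Lan,LanOuyang}. The lower bounds combine a resisting oracle \cite{NY} with the vertex-rounding argument of \cite{BF}. To our knowledge, the correction, the resulting Lipschitz-free rates and the hard instances are new.

The rest of the paper is organised as follows.
\begin{itemize}
\item In Section~\ref{sec:alg}, we state the algorithm and prove the rate $\tO(\kappa(Y+\Delta)/N^2)$ under Assumption~\ref{ass:main}, given an upper bound on $\log\kappa$.
\item In Section~\ref{sec:sc}, we prove the rate $\tO((\kappa+\Gamma)(Y+\Delta)/N^3)$ when $f$ is strongly convex and a bound $\Gamma$ on the scaled gradient at the solution is known.
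\item In Section~\ref{sec:lower}, we show that these rates are optimal up to logarithms for deterministic methods and general priors, when $32\le\kappa\le N$ and when $\kappa=\Gamma=1$ respectively.
\item In Section~\ref{sec:app}, we evaluate the constants for the KL--TV models of \cite{SoeV}.
\end{itemize}

\section{A Lipschitz-free accelerated primal--dual algorithm}\label{sec:alg}

For a row $i$, a shift $\sigma>0$ and $u,v\in\R^n_+$, define
\[
\mathcal K_i^\sigma(u,v):=\sum_jA_{ij}\,\kl(u_j+\sigma x_{0,j},\,v_j+\sigma x_{0,j}).
\]
As a function of $u$, this is separable, and its second derivative in $u_j$ is $A_{ij}/(u_j+\sigma x_{0,j})$. Its Bregman distance is $\mathcal K_i^\sigma$ itself, whatever the centre $v$.

\begin{algorithm}[H]
\caption{Corrected accelerated primal--dual algorithm for \eqref{main}}\label{alg}
\textbf{Input.} Choose $r\in\{2,3\}$, an integer $k_0\ge1000(1+\log\kappa)$, thresholds $s_k\in(0,\infty]$, and weights $P_0,\beta>0$. Set $u_0=v_0=x_0$, $p_0=p_{-1}=0$, $\gamma_0=0$, $m_0=0$ and $W_0=1$.

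\smallskip
\textbf{for} $k=1,2,\ldots$ \textbf{do}

\textbf{Step 1} (Extrapolate)
\[
\theta_k=\frac r{k+k_0},\qquad W_k=\frac{W_{k-1}}{1-\theta_k},\qquad \alpha_k=\theta_kW_k,\qquad z_k=(1-\theta_k)x_{k-1}+\theta_kv_{k-1}.
\]

\textbf{Step 2} (Correct) For each row $i$, set
\[
\pi_{k,i}=\frac{y_i}{t_i(x_{k-1})},\qquad
\tau_{k,i}=\min\Bigl\{1,\frac{t_i(x_{k-1})}{t_i(x_0)}\Bigr\},\qquad
c_{k,i}=\begin{cases}x_{k-1}&\text{if }\tau_{k,i}\ge s_k,\\ 0&\text{otherwise,}\end{cases}
\]
and let $\sigma_{k,i}$ be the largest number in $\{2^l:l\in\mathbb Z\}$ not exceeding $\tau_{k,i}/(2\theta_k)$. Put
\begin{gather*}
Q_k(u)=12\theta_k\sum_i\pi_{k,i}\,\mathcal K_i^{\sigma_{k,i}}(u,c_{k,i}),\qquad
B_k=B_{k-1}+\alpha_kD_{Q_k}\quad(B_0:=D_{Q_1}),\\
\psi_k(u)=\langle\nabla h(z_k),u\rangle+Q_k(u)+B_{k-1}(u,v_{k-1})/\alpha_k .
\end{gather*}

\textbf{Step 3} (Primal--dual steps) Let $T_k=\max\bigl\{1,\bigl\lceil\alpha_k\|K\|\sqrt{\beta/P_{m_{k-1}}}\bigr\rceil\bigr\}$ and $m_k=m_{k-1}+T_k$. For $m=m_{k-1}+1,\ldots,m_k$, set $\gamma_m=\alpha_k/T_k$, $P_m=P_{m-1}+\mu\gamma_m$, and
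\begin{align*}
\bar p_m&=\gamma_mp_{m-1}+\gamma_{m-1}(p_{m-1}-p_{m-2}),\\
u_m&=\operatorname*{argmin}_u\Bigl\{\gamma_m(\psi_k+f)(u)+\langle K^*\bar p_m,u\rangle+\tfrac{P_{m-1}}2\|u-u_{m-1}\|^2\Bigr\},\\
p_m&=\prox_{\beta\gamma_mg^*}(p_{m-1}+\beta\gamma_mKu_m).
\end{align*}

\textbf{Step 4} (Average)
\[
v_k=\frac1{T_k}\sum_{m=m_{k-1}+1}^{m_k}u_m,\qquad x_k=(1-\theta_k)x_{k-1}+\theta_kv_k .
\]
\textbf{end for}
\end{algorithm}

We begin with two remarks, on the cost and on the weights.

\begin{remark}\label{rem:cost}
Since $t(x_k)\ge(1-\theta_k)t(x_{k-1})$, we have $1/W_{k-1}\le\tau_{k,i}\le1$. In particular, $x_k$ and $z_k$ stay in the domain of $h$. The first $N$ iterations use only $\mathcal O(\log(2+N))$ distinct shifts. Grouping the rows by shift and centre, an outer iteration needs one product with $A$, one product with $A^\top$ for the gradient, and $\mathcal O(\log(2+N))$ products with $A^\top$ for $Q_k$. The last products involve disjoint sets of rows, so together they make one pass over $A$ if its rows are accessible. Step~3 does not use $A$. If $f$ is separable, then $u_m$ is found from $n$ strongly convex scalar problems, each with $\mathcal O(\log(2+N))$ terms. We assume that these subproblems are solved exactly.
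\end{remark}

\begin{remark}\label{rem:weights}
We have $\alpha_k=W_k-W_{k-1}$ and $W_k=\prod_{l=0}^{r-1}\frac{k+k_0-l}{k_0-l}$. Hence, for $0\le k\le N$,
\begin{equation}\label{eq:W}
\frac{W_k}{W_N}\le\Bigl(\frac{k+k_0}{N+k_0}\Bigr)^r,\qquad
W_N\le2\Bigl(1+\frac N{k_0}\Bigr)^r,\qquad
\sum_{k=1}^N\frac{\alpha_k\theta_k^r}{W_N}\le\frac{r^{r+1}\log(1+N/k_0)}{(N+k_0)^r}.
\end{equation}
Put $\Lambda_k:=1+\log(1+\kappa W_k)$. As $\log W_k\le3k/998$, we get $288\Lambda_k\le288(2+\log\kappa)+k\le k_0+k$. Therefore
\begin{equation}\label{eq:small}
96\,\theta_k\Lambda_k\le1\qquad\forall k\ge1 .
\end{equation}
We have not tried to optimise the numerical constants.
\end{remark}

The first lemma takes the place of the descent lemma.

\begin{lemma}\label{lem:descent}
Under Assumption~\ref{ass:main}, the iterates of Algorithm~\ref{alg} satisfy
\[
W_kD_h(x_k,z_k)\le B_{k-1}(v_k,v_{k-1})\qquad\forall k\ge1 .
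\]
\end{lemma}

\begin{proof}
Let $\bar\sigma_{k,i}:=\tau_{k,i}/(2\theta_k)$ and
\[
\mathcal D_k:=3\theta_k\sum_i\pi_{k,i}\,\mathcal K_i^{\bar\sigma_{k,i}} .
\]
We first show that $D_h(x_k,z_k)\le\mathcal D_k(v_k,v_{k-1})$. We have $\theta_kv_{k-1}\le x_{k-1}$. For $k=1$ this holds because $v_0=x_0$, and for $k\ge2$ because $x_{k-1}\ge\theta_{k-1}v_{k-1}$. Hence
\begin{equation}\label{eq:tz}
(1-\theta_k)\,t(x_{k-1})\le t(z_k)\le2\,t(x_{k-1}),
\end{equation}
and so $t_i(x_k)/t_i(z_k)\ge(1-\theta_k)/2$. Lemma~\ref{lem:elem} now gives
\begin{equation}\label{eq:row}
y_i\,\phi\Bigl(\frac{t_i(x_k)}{t_i(z_k)}\Bigr)
\le\frac{2\pi_{k,i}}{(1-\theta_k)^2}\kl\bigl(t_i(x_k),t_i(z_k)\bigr)
\le3\pi_{k,i}\kl\bigl(t_i(x_k),t_i(z_k)\bigr).
\end{equation}
The number $w_i:=(1-\theta_k)t_i(x_{k-1})+\theta_kb_i-\frac12\tau_{k,i}(Ax_0)_i$ is nonnegative, and
\begin{align*}
t_i(x_k)&=w_i+\theta_k\sum_jA_{ij}(v_{k,j}+\bar\sigma_{k,i}x_{0,j}),\\
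t_i(z_k)&=w_i+\theta_k\sum_jA_{ij}(v_{k-1,j}+\bar\sigma_{k,i}x_{0,j}).
\end{align*}
By subadditivity and homogeneity, $\kl(t_i(x_k),t_i(z_k))\le\theta_k\mathcal K_i^{\bar\sigma_{k,i}}(v_k,v_{k-1})$. Summing \eqref{eq:row} over $i$ proves the claim.

It remains to show that $W_k\mathcal D_k\le B_{k-1}$. All these functions are Bregman distances of separable functions, so they can be compared through second derivatives. Row $i$ contributes
\[
\frac{6\theta_k^2\,\pi_{k,i}A_{ij}}{2\theta_ku_j+\tau_{k,i}x_{0,j}}
\]
to the second derivative of $\mathcal D_k(u,v)$ in $u_j$. This expression increases with $\theta_k$. Also $\theta_{k+1}\le\theta_k$, $\pi_{k+1,i}\le\pi_{k,i}/(1-\theta_k)$ and $\tau_{k+1,i}\ge(1-\theta_k)\tau_{k,i}$. Thus $\mathcal D_{k+1}\le(1-\theta_k)^{-2}\mathcal D_k$. Since $\theta_k\le1/10$, it follows that
\[
W_{k+1}\mathcal D_{k+1}\le(1-\theta_k)^{-3}W_k\mathcal D_k\le W_k\mathcal D_k+4\alpha_k\mathcal D_k .
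\]
On the other hand, $\sigma_{k,i}\le\bar\sigma_{k,i}$ implies $D_{Q_k}\ge4\mathcal D_k$. So $B_0\ge4\mathcal D_1\ge W_1\mathcal D_1$, and the result follows by induction.
\end{proof}

Next we sum the inner steps. Set
\begin{gather*}
R:=f+g\circ K,\qquad R_p(u):=f(u)+\langle Ku,p\rangle-g^*(p),\\
V:=\frac{P_0}2\|x^*-x_0\|^2+\frac{M_g^2}{2\beta}.
\end{gather*}

\begin{lemma}\label{lem:inner}
Under Assumption~\ref{ass:main}, for every $p\in\dom g^*$ and $N\ge1$,
\[
\sum_{k=1}^N\Bigl(\alpha_k\bigl[\psi_k(v_k)-\psi_k(x^*)+R_p(v_k)-R(x^*)\bigr]+B_k(x^*,v_k)\Bigr)\le V .
\]
\end{lemma}

\begin{proof}
Let $m_{k-1}<m\le m_k$ and $d_m:=p_m-p_{m-1}$. Since $D_{\psi_k}=B_k/\alpha_k$, Lemma~\ref{lem:three} applied to the two updates gives
\begin{multline*}
\gamma_m\bigl[(\psi_k+f)(u_m)-(\psi_k+f)(x^*)+B_k(x^*,u_m)/\alpha_k\bigr]+\langle\bar p_m,K(u_m-x^*)\rangle\\
\le\tfrac{P_{m-1}}2\|x^*-u_{m-1}\|^2-\tfrac{P_m}2\|x^*-u_m\|^2-\tfrac{P_{m-1}}2\|u_m-u_{m-1}\|^2
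\end{multline*}
and
\[
\gamma_m\bigl[g^*(p_m)-g^*(p)+\langle Ku_m,p-p_m\rangle\bigr]
\le\tfrac1{2\beta}\bigl(\|p-p_{m-1}\|^2-\|p-p_m\|^2-\|d_m\|^2\bigr).
\]
The choice of $T_k$ ensures $\beta\gamma_m^2\|K\|^2\le P_m$ for all $m\ge0$. By Young's inequality, the quantity
\[
V_m:=\tfrac{P_m}2\|x^*-u_m\|^2+\tfrac1{2\beta}\bigl(\|p-p_m\|^2+\|d_m\|^2\bigr)-\gamma_m\langle d_m,K(u_m-x^*)\rangle
\]
is therefore nonnegative, and
\[
\gamma_{m-1}|\langle d_{m-1},K(u_m-u_{m-1})\rangle|\le\tfrac1{2\beta}\|d_{m-1}\|^2+\tfrac{P_{m-1}}2\|u_m-u_{m-1}\|^2 .
\]
Add the first two inequalities, and use $\bar p_m=\gamma_mp_m-\gamma_md_m+\gamma_{m-1}d_{m-1}$ together with $\langle Kx^*,p_m\rangle-g^*(p_m)\le g(Kx^*)$. We obtain
\[
\gamma_m\bigl[\psi_k(u_m)-\psi_k(x^*)+R_p(u_m)-R(x^*)+B_k(x^*,u_m)/\alpha_k\bigr]\le V_{m-1}-V_m .
\]
The bracket is convex in $u_m$, because $\kl$ is convex in its second argument. Now sum over $m$ and apply Jensen's inequality within each outer iteration. Finally, $V_0\le V$ since $\|p\|\le M_g$.
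\end{proof}

The price of the $k$-th correction, net of the slack in the linearisation, is
\[
\varepsilon_k:=Q_k(x^*)-D_h(x^*,z_k).
\]
The next lemma shows that only rows which are not much darker than at the solution contribute to it. Write
\[
\rho_{k,i}:=\frac{t_i(x^*)}{t_i(x_{k-1})},\qquad I_k:=\{i:\rho_{k,i}<8\},\qquad
q_{k,i}:=12\theta_k\pi_{k,i}\,\mathcal K_i^{\sigma_{k,i}}(x^*,c_{k,i}).
\]

\begin{lemma}\label{lem:price}
Under Assumption~\ref{ass:main}, for all $k\ge1$ and all rows $i$,
\begin{equation}\label{eq:price}
q_{k,i}\le12\theta_k\Lambda_k\,y_i\max\{1,\rho_{k,i}\},\qquad
\varepsilon_k\le\sum_{i\in I_k}q_{k,i},\qquad
\sum_{i\in I_k}\frac{y_i}{\tau_{k,i}}\le8Z .
\end{equation}
Moreover, $B_0(x^*,x_0)\le\kappa Y$.
\end{lemma}

\begin{proof}
By construction,
\begin{equation}\label{eq:sigma}
1/\sigma_{k,i}\le4\theta_k/\tau_{k,i}\le W_k .
\end{equation}
Hence $x^*_j/(\sigma_{k,i}x_{0,j})\le\kappa W_k$. For either centre $v\in\{0,x_{k-1}\}$, the second bound in \eqref{eq:kl} gives
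\[
\pi_{k,i}\,\mathcal K_i^{\sigma_{k,i}}(x^*,v)\le\pi_{k,i}\bigl[(\Lambda_k-1)t_i(x^*)+t_i(x_{k-1})\bigr]\le\Lambda_k\,y_i\max\{1,\rho_{k,i}\}.
\]
This proves the first inequality. With $k=1$, $v=x_0$, $\rho_{1,i}\le\kappa$ and \eqref{eq:small}, it also proves the bound on $B_0$.

Let $i\notin I_k$. Then $q_{k,i}\le y_i\rho_{k,i}/8$ by \eqref{eq:small}. By \eqref{eq:tz}, the ratio $u:=t_i(x^*)/t_i(z_k)$ satisfies $u\ge\rho_{k,i}/2\ge4$. So \eqref{eq:phi} gives $y_i\phi(u)\ge y_iu/4\ge y_i\rho_{k,i}/8$, and row $i$ contributes at most zero to $\varepsilon_k$. This proves the second inequality. The third holds because $1/\tau_{k,i}\le8\max\{1,t_i(x_0)/t_i(x^*)\}$ for $i\in I_k$.
\end{proof}

\begin{lemma}\label{lem:master}
Under Assumption~\ref{ass:main}, for every $N\ge0$,
\begin{equation}\label{eq:master}
W_N\bigl(F(x_N)-F^*\bigr)\le\kappa Y+\Delta+V+\sum_{k=1}^N\alpha_k\varepsilon_k .
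\end{equation}
\end{lemma}

\begin{proof}
The case $N=0$ is trivial. Let $\ell_k$ be the linearisation of $h$ at $z_k$. Since $W_kx_k=W_{k-1}x_{k-1}+\alpha_kv_k$ and $\ell_k\le h$, Lemma~\ref{lem:descent} gives
\[
W_kh(x_k)-W_{k-1}h(x_{k-1})\le\alpha_k\ell_k(v_k)+B_{k-1}(v_k,v_{k-1}).
\]
We also have $Q_k(v_k)\ge0$ and $\ell_k(x^*)+Q_k(x^*)=h(x^*)+\varepsilon_k$. Consequently,
\[
\alpha_k\bigl[\psi_k(v_k)-\psi_k(x^*)\bigr]\ge W_kh(x_k)-W_{k-1}h(x_{k-1})-\alpha_k\bigl(h(x^*)+\varepsilon_k\bigr)-B_{k-1}(x^*,v_{k-1}).
\]
By convexity, $\sum_{k\le N}\alpha_kR_p(v_k)\ge W_NR_p(x_N)-R(x_0)$. Substituting both estimates into Lemma~\ref{lem:inner} and telescoping, we obtain
\[
W_N\bigl(h(x_N)+R_p(x_N)-F^*\bigr)\le\Delta+B_0(x^*,x_0)+V+\sum_{k=1}^N\alpha_k\varepsilon_k .
\]
It remains to take the supremum over $p\in\dom g^*$ and to use Lemma~\ref{lem:price}.
\end{proof}

\subsection{Accelerated rate without strong convexity}

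\begin{theorem}\label{thm:convex}
Under Assumption~\ref{ass:main}, run Algorithm~\ref{alg} with $r=2$ and $s_k\equiv\infty$. Then, for every $N\ge1$,
\[
F(x_N)-F^*\le\frac{k_0^2(\kappa Y+\Delta+V)+C\kappa(Y+\Delta)\log(1+N/k_0)}{(N+k_0)^2}.
\]
The total number of inner steps satisfies $m_N\le N+2\|K\|\sqrt{\beta/P_0}\,(1+N/k_0)^2$.
\end{theorem}

\begin{proof}
All centres are zero. The first bound in \eqref{eq:kl}, the inequality $x^*\le\kappa x_0$, and \eqref{eq:sigma} give
\[
\mathcal K_i^{\sigma_{k,i}}(x^*,0)\le\sum_jA_{ij}\frac{(x_j^*)^2}{\sigma_{k,i}x_{0,j}}\le\frac{4\theta_k\kappa\,t_i(x^*)}{\tau_{k,i}} .
\]
Thus $q_{k,i}\le48\kappa\theta_k^2\rho_{k,i}y_i/\tau_{k,i}$, and Lemma~\ref{lem:price} yields $\varepsilon_k\le3072\,\kappa Z\theta_k^2$. Insert this into \eqref{eq:master}, divide by $W_N$, and apply \eqref{eq:Z} and \eqref{eq:W}. For the last claim, sum the bounds $T_k\le1+\alpha_k\|K\|\sqrt{\beta/P_0}$.
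\end{proof}

\begin{remark}\label{rem:count1}
Since $\|x^*-x_0\|\le\kappa\|x_0\|$, the bound on $\kappa$ used for $k_0$ also lets us choose $P_0$ and $\beta$ with $V\le Y$. This gives the rate $\tO(\kappa(Y+\Delta)/N^2)$, where powers of $k_0$ count as logarithmic factors. To economise on $K$ as well, let $\delta:=\kappa(Y+\Delta)$, and take $P_0$ and $\beta$ of the order of $\delta/\|x^*-x_0\|^2$ and $M_g^2/\delta$. Accuracy $\epsilon\le\delta$ is then reached with $N=\tO(\sqrt{\delta/\epsilon})$ outer iterations and
\[
N+\tO\bigl(\|K\|M_g\|x^*-x_0\|/\epsilon\bigr)
\]
inner steps. The second term is the usual primal--dual count \cite{CP}, up to logarithms.
\end{remark}

\section{When $f$ is strongly convex}\label{sec:sc}

We now centre the corrections of bright rows at the current iterate, so that strong convexity pays for them. Dark rows keep the centre zero. They are cheap because they carry few photons.

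\begin{assumption}\label{ass:sc}
We have $\mu>0$, and a number $\Gamma>0$ is given such that $|\partial_jh(x^*)|\le\Gamma\mu\,x_{0,j}$ for all $j$.
\end{assumption}

This assumption concerns only the first derivatives of $h$ at one point. The optimality condition bounds them in terms of the prior; see Section~\ref{sec:app}.

\begin{theorem}\label{thm:sc}
Under Assumptions~\ref{ass:main} and~\ref{ass:sc}, run Algorithm~\ref{alg} with $r=3$, $P_0=\mu$ and
\[
s_k=768\,\Gamma\,\theta_k^2\,(1+\log W_k)^2 .
\]
Let $\mathcal L_N:=1+\log\kappa+\log(1+N/k_0)$. Then, for every $N\ge1$,
\[
\frac\mu2\|x_N-x^*\|^2\le F(x_N)-F^*\le C\,\frac{k_0^3\bigl(\kappa Y+\Delta+M_g^2/\beta\bigr)+\Gamma(Y+\Delta)\mathcal L_N^4}{(N+k_0)^3}.
\]
The total number of inner steps satisfies $m_N\le N+5\|K\|\sqrt{\beta/\mu}\,(1+N/k_0)^{3/2}$.
\end{theorem}

\begin{proof}
Write $E_k:=F(x_k)-F^*$ and $\eta_k:=(1+\log W_k)^{-2}$. We split $I_k$ according to the centre.

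Suppose first that $i\in I_k$ and $\tau_{k,i}\ge s_k$. Then $c_{k,i}=x_{k-1}$ and $\pi_{k,i}\le8y_i/t_i(x^*)$. By \eqref{eq:kl} and \eqref{eq:sigma},
\[
q_{k,i}\le\frac{384\,\theta_k^2}{s_k}\sum_j\frac{y_iA_{ij}}{t_i(x^*)}\,\frac{(x^*_j-x_{k-1,j})^2}{x_{0,j}} .
\]
Now $\sum_iy_iA_{ij}/t_i(x^*)=|\partial_jh(x^*)|$. By Assumption~\ref{ass:sc} and \eqref{eq:growth}, these rows contribute at most
\[
\frac{384\,\theta_k^2\,\Gamma\mu}{s_k}\|x^*-x_{k-1}\|^2\le\eta_kE_{k-1}.
\]
For the other rows in $I_k$, we have $y_i\le s_ky_i/\tau_{k,i}$. By \eqref{eq:price}, they contribute at most $768\,\theta_k\Lambda_ks_kZ$. For $k\le N$, both $\Lambda_k$ and $1+\log W_k$ are at most $C\mathcal L_N$. Altogether,
\[
\varepsilon_k\le\eta_kE_{k-1}+C\,\Gamma Z\mathcal L_N^3\theta_k^3\qquad(1\le k\le N).
\]
Set
\[
U:=\kappa Y+\Delta+V+C\,\Gamma Z\mathcal L_N^3\sum_{k=1}^N\alpha_k\theta_k^3 .
\]
Since $\alpha_k\le2\theta_kW_{k-1}$, Lemma~\ref{lem:master} gives
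\[
W_lE_l\le U+\sum_{k=1}^l2\theta_k\eta_k\,W_{k-1}E_{k-1}\qquad(0\le l\le N).
\]
From $\theta_k\le\log W_k-\log W_{k-1}$ we get $\sum_k\theta_k\eta_k\le\int_0^\infty(1+w)^{-2}\,dw=1$. The discrete Gr\"onwall inequality therefore yields $W_NE_N\le e^2U$. By \eqref{eq:growth}, we have $V\le\Delta+M_g^2/(2\beta)$. The rate now follows from \eqref{eq:growth}, \eqref{eq:Z} and \eqref{eq:W}.

Finally, $P_{m_{k-1}}=\mu W_{k-1}$ and $\alpha_k/\sqrt{W_{k-1}}\le3(\sqrt{W_k}-\sqrt{W_{k-1}})$. Summing over $k$ and using \eqref{eq:W} bounds $m_N$.
\end{proof}

\begin{remark}\label{rem:count2}
Let $\delta:=(\kappa+\Gamma)(Y+\Delta)$. Any $\beta\ge M_g^2/\delta$ gives the rate $\tO(\delta/N^3)$. If $\beta$ is of the order of $M_g^2/\delta$, then accuracy $\epsilon\le\delta$ requires $N=\tO((\delta/\epsilon)^{1/3})$ outer iterations and $N+\tO(\|K\|M_g/\sqrt{\mu\epsilon})$ inner steps.
\end{remark}

\section{Lower bounds}\label{sec:lower}

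In this section $g=0$ and $b=0$. A \emph{deterministic $N$-query method} is given $f$, $y$ and $x_0$, together with the bounds on $\kappa$ and $\Gamma$ stated below. It adaptively submits $N$ pairs of real vectors $(u,\pi)$, receives $(Au,A^\top\pi)$ for each, and returns a point $\hat x$. All other computation is free.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. For every $N\ge32$ and every deterministic $N$-query method, there are problems satisfying Assumption~\ref{ass:main}, of dimension polynomial in $N$, as follows.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For each $\bar\kappa\in[32,N]$, a problem with polyhedral $f$ and $\kappa\le\bar\kappa$ on which
\[
F(\hat x)-F^*\ge\frac{c\,\bar\kappa\,(Y+\Delta)}{N^2\log^2\bar\kappa}.
\]
\item A problem with $\kappa=1$, satisfying Assumption~\ref{ass:sc} with $\Gamma=1$, on which
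\[
F(\hat x)-F^*\ge\frac{c\,(Y+\Delta)}{N^3\log^4N}.
\]
\end{enumerate}
\end{theorem}

The feasible points will be flows through many copies of a layered de Bruijn graph. A good flow follows a hidden path in each copy, and each query uncovers only a few more layers of these paths.

\subsection{The hard instances}

Let $q=2^\ell$ with $16\le q\le N$, and set
\[
H:=(N+1)\ell,\qquad M:=9H^3,\qquad \zeta:=\frac1{2q},\qquad \omega:=\frac q{512H^2}.
\]
The variables are $x(k,j,e)$, indexed by a layer $1\le k\le H$, a copy $1\le j\le M$, and a word $e=(e_0,\ldots,e_\ell)\in\{0,1\}^{\ell+1}$. Thus $n=2qHM$. Let $\mathcal C$ be the cone of all $x\ge0$ satisfying
\[
\sum_{a\in\{0,1\}}x(k,j,(a,e'))=\sum_{a\in\{0,1\}}x(k+1,j,(e',a))\qquad\forall k<H,\ j,\ e'\in\{0,1\}^\ell .
\]
For a function $\chi(j,e)$, write
\[
\langle\chi,x\rangle_k:=\frac1{2qM}\sum_{j,e}\chi(j,e)\,x(k,j,e).
\]
Let $\bar x$ be the mean of all entries of $x$. On $\mathcal C$, we have $\langle1,x\rangle_k=\bar x$ for every $k$.

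The paths are described by \emph{labels} $\lambda_s\in[0,1]^M$ for $1-\ell\le s\le H$, where $\lambda_s:=0$ for $s\le0$. Put $\lambda_s(j;1):=\lambda_{s,j}$ and $\lambda_s(j;0):=1-\lambda_{s,j}$. The patterns of leaving and entering the path in layer $k$ are
\begin{align*}
\chi_k^{\rm out}(j,e)&:=\bigl(1-\lambda_k(j;e_\ell)\bigr)\prod_{a=0}^{\ell-1}\lambda_{k-\ell+a}(j;e_a),\\
\chi_k^{\rm in}(j,e)&:=\bigl(1-\lambda_{k-\ell}(j;e_0)\bigr)\prod_{a=1}^{\ell}\lambda_{k-\ell+a}(j;e_a).
\end{align*}
Both take values in $[0,1]$ and have mean $\zeta$ over $e$. The masses on the paths before and after layer $k$ are
\[
\Pi_{k-1}(x):=\Bigl\langle\prod_{a=0}^{\ell-1}\lambda_{k-\ell+a}(j;e_a),\,x\Bigr\rangle_k,\qquad
\Pi_k(x):=\Bigl\langle\prod_{a=1}^{\ell}\lambda_{k-\ell+a}(j;e_a),\,x\Bigr\rangle_k .
\]
These definitions are consistent on $\mathcal C$, and there
\begin{equation}\label{eq:flow}
\Pi_{k-1}(x)-\Pi_k(x)=\langle\chi_k^{\rm out}-\zeta,x\rangle_k-\langle\chi_k^{\rm in}-\zeta,x\rangle_k .
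\end{equation}

For each $k$ and each $\chi\in\{\chi_k^{\rm out},\chi_k^{\rm in}\}$, the matrix $A$ has a group of $M$ rows, each with count $y_i=1$. The group has its own vector $\xi\in[-\frac12,q]^M$ with $\sum_i\xi_i=0$, and its rows are
\[
(Ax)_i:=\bigl\langle1+\xi_i(\chi-\zeta),\,x\bigr\rangle_k .
\]
Since $1+\xi_i(\chi-\zeta)\ge\frac12$, the matrix is nonnegative. We have $Y=2HM$, and every column of $A$ sums to $Y/n$. For parameters $X\ge2q$ and $\mu\ge0$, let
\[
f(x):=Y\bar x-\omega Y\,\Pi_0(x)+\tfrac\mu2\|x\|^2+\iota_{\mathcal C\cap[0,X]^n}(x).
\]
The term $Y\bar x$ is the linear part of the likelihood. The function $f$ depends neither on the labels $\lambda_s$ with $s\ge1$ nor on the vectors $\xi$. For $x\in\dom f$ with $\bar x>0$, the identity $\sum_i\xi_i=0$ gives
\begin{equation}\label{eq:Fhard}
\frac{F(x)}Y=\bar x-\log\bar x-\omega\Pi_0(x)+\frac{\mu\|x\|^2}{2Y}
+\frac1Y\sum_{k,\chi}\sum_{i=1}^M\phi\Bigl(1+\frac{\xi_i\langle\chi-\zeta,x\rangle_k}{\bar x}\Bigr).
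\end{equation}
Call a copy $j$ \emph{pure} if $\lambda_{s,j}\in\{0,1\}$ for all $s$.

\begin{lemma}\label{lem:resist}
For every deterministic $N$-query method, the labels and the vectors $\xi$ can be chosen so that
\begin{enumerate}[label=\textup{(\alph*)}]
\item at least $2M/3$ copies are pure;
\item each vector $\xi$ has at least $M/(4q)$ entries equal to $q$;
\item the output satisfies $\Pi_H(\hat x)=\langle1,\hat x\rangle_H/q$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the following fact. If a box is intersected with $J$ hyperplanes, then any vertex of the intersection has at most $J$ coordinates strictly between their bounds.

Initially, give the provisional value $\frac12\mathbf 1$ to all $\lambda_s$ with $s\ge1$, and the provisional value $0$ to all $\xi$. On receiving the $t$-th query $(u^t,\pi^t)$, we fix $\lambda_s$ for $(t-1)\ell<s\le t\ell$, and we fix the vectors $\xi$ of the same layers. We then answer using the current matrix. Throughout, we maintain the conditions
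\begin{equation}\label{eq:inv}
\langle\chi_k^{\rm out}-\zeta,u^{t}\rangle_k=\langle\chi_k^{\rm in}-\zeta,u^{t}\rangle_k=0
\qquad\text{for every query $t$ received and every }k>t\ell .
\end{equation}
The conditions for query $t$ hold when it arrives. Indeed, for $k>t\ell$ both patterns involve only provisional labels, so they are identically $\zeta$.

We fix the labels one at a time. With all other labels held at their current values, \eqref{eq:inv} is a system of at most $2HN$ affine equations in $\lambda_s$, and $\frac12\mathbf 1$ solves it. We choose a vertex of its solution set in $[0,1]^M$. For each $\xi$ fixed at query $t$, we choose a vertex of the set of vectors in $[-\frac12,q]^M$ orthogonal to $\mathbf 1$ and to the restrictions of $\pi^1,\ldots,\pi^{t-1}$ to its group. This set contains $0$.

After the output $\hat x$ is known, we fix the last $\ell$ layers in the same way, treating this as round $N+1$. When fixing their labels we add the equation in (c). It holds for the provisional labels and is affine in each label.

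The final matrix agrees with every answer given. For query $t$, the layers $k\le t\ell$ were already final. In the layers $k>t\ell$, the rank-one part $\xi(\chi-\zeta)^\top$ of each group annihilates $u^t$ by \eqref{eq:inv}, and its transpose annihilates $\pi^t$ by the choice of $\xi$.

At most $H(2HN+1)\le M/3$ copies are not pure, which gives (a). Each $\xi$ has at most $N+1$ entries outside $\{-\frac12,q\}$. Since its entries sum to zero, at least $M/(2q+1)-(N+1)\ge M/(4q)$ of them equal $q$. This gives (b).
\end{proof}

\begin{lemma}\label{lem:gap}
For the instance provided by Lemma~\ref{lem:resist},
\[
F(\hat x)\ge Y(1-\omega/4),\qquad 0\le F^*\le Y(1-\omega/2)+\mu qn .
\]
\end{lemma}

\begin{proof}
Write $x=\hat x$. We may assume that $F(x)<\infty$. Apply the second inequality in \eqref{eq:phi}, with $\gamma=q/(32H)$, to the rows with $\xi_i=q$. By (b) and \eqref{eq:flow}, the last term of \eqref{eq:Fhard} is at least
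\[
\frac M{4qY}\sum_{k,\chi}\Bigl(\frac{\gamma q\,|\langle\chi-\zeta,x\rangle_k|}{\bar x}-\gamma^2\Bigr)
\ge2\omega\,\frac{\Pi_0(x)-\Pi_H(x)}{\bar x}-\frac\omega8 .
\]
Let $w:=\Pi_0(x)/\bar x\in[0,1]$. Then
\[
\bar x-\log\bar x-\omega\Pi_0(x)\ge1+\log(1-\omega w)\ge1-2\omega w .
\]
This holds at every point where $F$ is finite, so $F^*\ge0$. Adding the two estimates and using (c), we get $F(\hat x)/Y\ge1-2\omega/q-\omega/8\ge1-\omega/4$.

For the upper bound, note that $(1-1/q)^\ell\ge1-\ell/q\ge3/4$. Hence there is $\nu\in(0,1/q)$ with $\nu(1-\nu)^\ell=\zeta$. On a pure copy $j$, set
\[
x^\circ(k,j,e):=2q\,\nu^d(1-\nu)^{\ell+1-d},
\]
where $d$ is the Hamming distance from $e$ to $(\lambda_{k-\ell,j},\ldots,\lambda_{k,j})$. On the other copies, set $x^\circ:=1$. Then $x^\circ\in\mathcal C\cap[0,2q]^n$, its mean is $1$, and $\|x^\circ\|^2\le2qn$. By the choice of $\nu$, all the numbers $\langle\chi-\zeta,x^\circ\rangle_k$ vanish. By (a), we have $\Pi_0(x^\circ)\ge\frac23\cdot\frac34=\frac12$. The bound now follows from \eqref{eq:Fhard}.
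\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(i) Let $q$ be the largest power of two not exceeding $\bar\kappa/2$. Take $X=2q$, $\mu=0$ and $x_0=\mathbf 1$. Then $\kappa\le\bar\kappa$, and $\Delta\le F(x_0)\le Y$ by \eqref{eq:Fhard}. Lemma~\ref{lem:gap} gives
\[
F(\hat x)-F^*\ge\frac{\omega Y}4=\frac{qY}{2048\,(N+1)^2\ell^2},
\]
which proves (i).

(ii) Let $q$ be the largest power of two not exceeding $N$. Take $X=2^{15}H^2$, $x_0=X\mathbf 1$ and $\mu=\omega Y/(8qn)$. Then $\kappa=1$ and $\mu X=8Y/n$. Lemma~\ref{lem:gap} gives $F^*\le Y$, so \eqref{eq:Fhard} shows that the mean of $x^*$ is at least $\exp(-1)>1/3$. Hence $t_i(x^*)\ge1/6$ for all $i$, and $|\partial_jh(x^*)|\le6Y/n\le\mu X$. Thus Assumption~\ref{ass:sc} holds with $\Gamma=1$. Moreover, $F(x_0)\le YX+\mu nX^2/2=5YX$, so $Y+\Delta\le6YX$. By Lemma~\ref{lem:gap},
\[
F(\hat x)-F^*\ge\frac{\omega Y}8\ge\frac{\omega(Y+\Delta)}{48X}\ge\frac{c\,q\,(Y+\Delta)}{H^4}.
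\]
Since $q>N/2$ and $H\le(N+1)\log_2N$, this proves (ii).
\end{proof}

By Remark~\ref{rem:cost}, Algorithm~\ref{alg} makes $\mathcal O(\log N)$ queries per outer iteration. So Theorems~\ref{thm:convex} and~\ref{thm:sc} match Theorem~\ref{thm:lower} up to logarithmic factors, in the parameter ranges of that theorem.

\section{Application to Poisson imaging}\label{sec:app}

Consider a two-dimensional image with $n$ pixels. Let $K=\nabla$ be the forward-difference operator and $g=\lambda\|\cdot\|_{2,1}$, so that $\|K\|\le\sqrt8$ and $M_g=\lambda\sqrt n$. Let $a$ be the vector of column sums of the full forward operator, including the detectors with no counts. We assume that $a>0$ and $t(\mathbf 1)>0$, and take
\[
f(x)=\langle a,x\rangle+\tfrac\mu2\|x\|^2+\iota_{\R^n_+}(x),\qquad x_0=\vartheta\mathbf 1,\qquad \vartheta:=Y/\langle a,\mathbf 1\rangle .
\]
Then $F$ is coercive and Assumption~\ref{ass:main} holds. Differentiating $s\mapsto F(sx^*)$ at $s=1$ gives the known bound $\langle a,x^*\rangle\le Y$; compare \cite{He}. We also have $t(x^*)\le\kappa\,t(x_0)$ and $R(x^*)\ge0$. Consequently,
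\begin{equation}\label{eq:app}
\kappa\le\frac{\langle a,\mathbf 1\rangle}{\min_ja_j},\qquad
\Delta\le Y(1+\log\kappa)+\frac{\mu n\vartheta^2}2 .
\end{equation}
The first bound is crude, but it is needed only inside the logarithm that determines $k_0$. Elsewhere the rates involve the true value of $\kappa$.

\subsection{The convex KL--TV model}

Let $\mu=0$; this is Setting~1 of \cite{SoeV}. By \eqref{eq:app}, an admissible $k_0$ and weights with $V\le Y$ can be computed from $a$, $Y$, $\lambda$ and $n$. Theorem~\ref{thm:convex} then gives
\[
F(x_N)-F^*=\tO\bigl(\kappa Y/N^2\bigr),\qquad \kappa=\max\{1,\|x^*\|_\infty/\vartheta\},
\]
where the logarithms involve $N$ and $\langle a,\mathbf 1\rangle/\min_ja_j$. Thus no Tikhonov term is needed to accelerate the number of products with $A$. Up to these logarithms, the error per photon depends only on $N$ and the peak ratio $\kappa$.

\subsection{The model with a Tikhonov term}

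Let $\mu>0$; this is the objective of Settings~2 and~3 of \cite{SoeV}. The optimality condition gives
\[
0\le-\nabla h(x^*)\le a+\mu x^*+K^*p^*
\]
for a vector field $p^*$ whose pointwise norm is at most $\lambda$. Each pixel occurs in at most four differences, so $K^*p^*\le4\lambda\mathbf 1$. Given any bound $\bar\kappa\ge\kappa$, Assumption~\ref{ass:sc} therefore holds with
\[
\Gamma=\bar\kappa+\frac{\|a\|_\infty+4\lambda}{\mu\vartheta}.
\]
With $\beta\ge M_g^2/Y$, Theorem~\ref{thm:sc} yields
\[
F(x_N)-F^*=\tO\bigl(\Gamma\,(Y+\mu n\vartheta^2)/N^3\bigr).
\]

\section{Conclusion}\label{sec:conclusion}

Under Assumption~\ref{ass:main}, and given a bound on $\log\kappa$, we have shown that \eqref{main} can be solved at the rate $\tO(\kappa(Y+\Delta)/N^2)$ in products with the forward operator. Under Assumption~\ref{ass:sc}, the rate is $\tO((\kappa+\Gamma)(Y+\Delta)/N^3)$. In this measure, each exponent exceeds the corresponding one in \cite{SoeV} by one, and no Lipschitz constant of $\nabla h$ appears. The order of the number of products with $K$ is not improved. In the ranges of Theorem~\ref{thm:lower}, the rates are optimal up to logarithms for deterministic methods.

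We close with three open questions.
\begin{itemize}
\item \textbf{Specific priors.} Our lower bounds use a flow polytope. We do not know whether the factor $\kappa$ is necessary for isotropic total variation on a planar grid.
\item \textbf{Adaptive thresholds.} Theorem~\ref{thm:sc} uses $\mu$ and $\Gamma$. It would be useful to choose $s_k$ from the iterates instead.
\item \textbf{Practical constants.} Our results are theoretical, and we report no experiments. The constants in $k_0$ and $s_k$ are conservative, and a sharper analysis would be needed to guide an implementation.
\end{itemize}

\end{document}
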